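\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pl}{\underline{p}}
\newcommand{\tB}{\widetilde{B}}
\newcommand{\tb}{\widetilde{\beta}}
\newtheorem{thm}{Theorem}[subsection]
\newtheorem{lema}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\title{A short proof of the probability bounds\\ for batch active learning in regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article revisits the oracle inequality of Fermin and Lude\~na for the choice of a sampling scheme in regression. Three one-dimensional examples show that the inequality is false as printed. Once the corrections they call for are made, we prove it with the same estimator, the same form of penalty and the same constant 6. The proof consists of the normal equations and two short deviation lemmas.
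\end{abstract}

\section{Introduction}

Let the responses at fixed design points $t_1,\ldots,t_n$ be
\begin{equation}\label{model}
y_i=x_0(t_i)+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
with i.i.d.\ noise. In batch active learning one picks a function $p\ge p_{\min}$, observes $y_i$ with probability $p(t_i)$, and estimates $x_0$ by importance weighted least squares. \citet{FL}, cited below as FL, choose $p$ by minimizing a penalty. Their main result on this choice, Theorem 2.4.5, bounds the error with high probability by $6$ times the smallest penalty, up to a remainder. Our purpose is to give a short proof of that theorem.

The statement has to be corrected first. It omits a sample size condition which its proof uses, and for small $p_{\min}$ the constant $6$ fails for two independent reasons. With the sample size condition restored, we prove the inequality with the constant $\max\{6,1/(2p_{\min})\}$, whose growth is optimal up to a logarithm. We also obtain the constant $6$ for every $p_{\min}$ when the two causes of failure are excluded. In both cases the remainder disappears, as does the Kraft condition on the weights of the penalty.

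The argument in FL goes through symmetrization, Rudelson's lemma, a moment recursion, Neumann series and an estimate of the mean of a random projector. It also quotes an inequality for quadratic forms which rests on Bousquet's inequality. None of these is needed here. We write the normal equations in an orthonormal basis, as do \citet{CDL} and \citet{HKZ}. The latter is the closest earlier analysis. It combines separate tail bounds for matrices, vectors and quadratic forms, and it assumes sub-Gaussian noise, so it does not cover the setting of FL.

We use one lemma for the sampling, proved by the method of \citet{Oliveira}, and one for the noise, proved by testing against a Gaussian vector as in \citet{Bahmani}. The noise lemma is applied to the selected scheme only, because that scheme is independent of the noise. The only results quoted are the Golden--Thompson inequality, Hoeffding's lemma and the scalar Bernstein inequality.

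Section \ref{prelim} contains the setting, the theorem, the counterexamples and a supplement on model selection. All proofs are in Section \ref{apen}. The iterative procedure of FL is a separate matter and is not treated.

\section{Preliminaries}\label{prelim}

\subsection{Basic assumptions}

Given a density $q$, write $q_i=q(t_i)$,
$$\|x\|_{n,q}^2=\frac1n\sum_{i=1}^n q_i\,x(t_i)^2\quad\text{and}\quad\|x\|_\infty=\max_i|x(t_i)|.$$
We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\preceq$ for the positive semidefinite order. The model $S_m$ is spanned by $d_m$ functions $\phi_j$. Set $G_m=[\phi_j(t_i)]_{i,j}$ and $D_q=\operatorname{diag}(q_i)$. The conditions of FL are these.
\begin{description}
\item[MC] $\E\varepsilon_i=0$, $\E\varepsilon_i^2=\sigma^2$ and $\E|\varepsilon_i|^j\le j!\,\sigma^j/2$ for $j\ge3$.
\item[AB] $\|\phi_j\|_\infty\le c_m$ for each of the $d_m$ functions.
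\item[AQ] $q_i\le Q$, and the $\phi_j$ are orthonormal in $L^2(q)$.
\item[AS] $\|I-\frac1nG_m^tD_qG_m\|\le cn^{-1-\alpha}$ for some constants $c,\alpha>0$.
\end{description}
Let $x_m$ be the projection of $x_0$ on $S_m$ for $\|\cdot\|_{n,q}$, and let $f=x_0-x_m$.

\subsection{Sampling scheme and importance weighting}

Let $\mathcal P=\{p_k\}_{k\ge1}$ be a finite or countable family of functions with values in $[p_{\min},1]$, where $p_{\min}>0$, and put $\pl_k=\min_ip_k(t_i)$. Let $u=(u_1,\ldots,u_n)$ be i.i.d.\ uniform on $[0,1]$ and independent of the noise. The scheme $p$ observes $y_i$ when $w_i=\mathbf 1_{u_i<p(t_i)}$ equals one. With $D_{w,q,p}=\operatorname{diag}(q_iw_i/p(t_i))$, its estimator is
$$\hat x_{m,p}=R_{m,p}\,y,\qquad R_{m,p}=G_m(G_m^tD_{w,q,p}G_m)^{-1}G_m^tD_{w,q,p}.$$
When the inverse does not exist we take the pseudoinverse. Finally, set $T_{m,p}=\tr(R_{m,p}^tD_qR_{m,p})$, so that
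\begin{equation}\label{trace}
\E\big(\|R_{m,p}\varepsilon\|_{n,q}^2\mid u\big)=\sigma^2T_{m,p}/n.
\end{equation}
FL give two expressions for this trace, which agree when $q$ is constant. Ours is the one in their Remark 2.4.8.

\subsection{Choosing a good sampling scheme}

Fix $\delta,\gamma\in(0,1)$, $r>1$ and weights $\theta_k\ge0$. Put
$$\ell_k=\log\frac{2^{7/4}d_mk(k+1)}{\delta},\qquad
\tb_k=\Big((9+\sqrt{17})\,\frac{c_m^2d_mQ\,\ell_k}{n\pl_k}\Big)^{1/2}.$$
The penalty of FL is $\tB(p_k)=(1+\gamma)\tB_1(p_k)+(1+1/\gamma)\tB_2(p_k)$, where
\begin{align*}
\tB_1(p_k)&=\|f\|_{n,q}^2\,\tb_k^2\,(1+\tb_k^{1/2})^2,\\
\tB_2(p_k)&=\sigma^2r(1+\theta_k)\frac{T_{m,p_k}+Q}{n}+\sigma^2Q\,\frac{\log^2(2/\delta)}{dn}.
\end{align*}
Here $d>0$ is a constant which FL leave unspecified and allow to depend on $r$. Let $\hat p=p_{\hat k}$ be the first minimizer of $\tB$, which as in FL is assumed to exist. It is a function of $u$ alone. Theorem 2.4.5 of FL asserts that, with probability greater than $1-\delta$,
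\begin{equation}\label{printed}
\|x_m-\hat x_{m,\hat p}\|_{n,q}^2\le6\inf_{p\in\mathcal P}\Big(\|\E(R_{m,p})f\|_{n,q}^2+\tB(p)\Big).
\end{equation}

The first of our two lemmas accounts for $\tB_1$ and the second for $\tB_2$.

\begin{lema}\label{sampling}
Let $w_i$ be independent Bernoulli variables with means at least $\pl>0$, and put $\eta_i=w_i/\E w_i-1$. Let $H_i$ be symmetric $J\times J$ matrices with $\sum_iH_i^2\preceq VI$, and let $\ell>0$. Then
$$P\Big(\lambda_{\max}\Big(\sum_i\eta_iH_i\Big)>2\sqrt{KV\ell/\pl}\Big)\le Je^{-\ell}$$
for $K=1/(8\pl)$. If $\ell\max_i\|H_i\|^2\le\pl V$, the same holds for $K=1$.
\end{lema}

\begin{lema}\label{noise}
Assume [MC]. Let $v_i$ be fixed vectors with $\sum_iv_iv_i^t\preceq\rho I$, and put $\tau=\sum_i|v_i|^2$. Then, for $z\ge1$,
$$P\Big(\Big|\sum_i\varepsilon_iv_i\Big|^2>\sigma^2(6\tau+10^5\rho z^2)\Big)\le21e^{-z}.$$
\end{lema}

They lead to the main result. We have not tried to optimize the numerical bounds on $d$.

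\begin{thm}\label{main}
Assume [MC], [AB], [AQ] and [AS], with $n$ so large that $cn^{-1-\alpha}\le1/2$. With probability greater than $1-\delta$, the following statements hold whenever $\tb_{\hat k}\le1$.
\begin{enumerate}
\item[(a)] If $d\le10^{-8}$, then
$$\|x_m-\hat x_{m,\hat p}\|_{n,q}^2\le\max\Big\{6,\frac1{2p_{\min}}\Big\}\inf_{p\in\mathcal P}\tB(p).$$
\item[(b)] If $d\le10^{-7}p_{\min}$ and $k=\hat k$ satisfies
\begin{equation}\label{flat}
\tb_k\,\|f\|_\infty\le3c_m\sqrt{d_m}\,\|f\|_{n,q},
\end{equation}
then
$$\|x_m-\hat x_{m,\hat p}\|_{n,q}^2\le6\inf_{p\in\mathcal P}\tB(p).$$
\end{enumerate}
In particular \eqref{printed} holds in case (b), and in case (a) when $p_{\min}\ge1/12$.
\end{thm}

\begin{rem}
The two sample size conditions make explicit a requirement of the original proof. The Neumann series in the proof of Lemma 2.4.3 of FL needs $\tb_k+cn^{-1-\alpha}<1$ for every $k$. We restrict $\tb_k$ for the selected scheme only.
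\end{rem}

\begin{rem}
The conditions on $\hat k$ take care of themselves when the bound is small. Indeed $\tb_{\hat k}^2\|f\|_{n,q}^2\le\inf\tB$. So if $\|f\|_{n,q}>0$, both $\tb_{\hat k}\le1$ and \eqref{flat} hold as soon as
$$\inf_{p\in\mathcal P}\tB(p)\le\|f\|_{n,q}^2\min\big\{1,\;9c_m^2d_m\|f\|_{n,q}^2/\|f\|_\infty^2\big\}.$$
\end{rem}

\subsection{Why the corrections are needed}

Each example below violates \eqref{printed}. In all three, $q=1$ on $[0,1]$, $Q=d_m=1$, the matrix $G_m^tD_qG_m/n$ equals $1$, and the noise is Gaussian. There is a single scheme, so the Kraft condition of FL holds for any $\theta_1>0$.

In the first two, $\phi_1=1$, $c_m=\sigma=1$ and $p<1$ is constant. The estimator is then the mean of the $N=\sum_iw_i$ observed responses, and $T_{m,p}=n/N\to1/p$ in probability as $n\to\infty$. Also $\E(R_{m,p})f=0$, because the $w_i$ are exchangeable and $\sum_if(t_i)=0$.

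\begin{ex}[In (b), $d$ must depend on $p_{\min}$]
Take $x_0=0$ and any $r,d,\theta_1,\gamma$. Put $a=6(1+1/\gamma)(2r(1+\theta_1)+1)$. Choose $\delta<P(\chi_1^2>a)$, and then $p\le d/\log^2(2/\delta)$. After multiplication by $np$, the left side of \eqref{printed} tends in law to $\chi^2_1$, while the right side tends in probability to
$$6(1+1/\gamma)\big\{r(1+\theta_1)(1+p)+p\log^2(2/\delta)/d\big\}\le a.$$
So for large $n$, \eqref{printed} fails with probability greater than $\delta$. The proof in FL uses $\|R_{m,p}\|=1$. But this projector is orthogonal only for the weighted scalar product, and here $\|R_{m,p}\|^2=n/N$.
\end{ex}

\begin{ex}[Condition \eqref{flat} cannot be dropped from (b)]
Take $x_0(t_1)=n$, $x_0(t_i)=0$ for $i>1$, and $\delta=p/2$. Then $x_m=1$ and $\|f\|_{n,q}^2=n-1$. Whatever the value of $d$, as $n\to\infty$,
$$\tB(p)\to(1+\gamma)(9+\sqrt{17})\frac{\log(2^{15/4}/p)}{p}<\frac{27\log(14/p)}p.$$
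On the event $w_1=1$, of probability $2\delta$, the squared error tends in probability to $(1/p-1)^2$. Any valid constant in place of $6$ is therefore at least
$$\frac{(1-p)^2}{27\,p\log(14/p)},$$
which exceeds $30$ for $p=10^{-4}$. This also shows that the constant in (a) has the right order, up to a logarithm.
\end{ex}

\begin{ex}[A bound on $\tb_{\hat k}$ is needed]
Fix $n\ge2$ and $t_i=(i-1/2)/n$. Let $\phi_1=a$ on $[0,1/n)$ and $\phi_1=b$ elsewhere, where $a,b>0$ and $a^2+(n-1)b^2=n$. Take $c_m=\sqrt n$, $\sigma=b^2$ and, on the design,
$$x_0=(-(n-1)b,a,\ldots,a),\qquad p=(0.9,1,\ldots,1).$$
Then $x_m=0$. Let $b\to0$. The penalty stays bounded, since $T_{m,p}=O(b^{-2})$. The vector $R_{m,p}f$ equals $(a/b)\phi_1$ if $w_1=0$, and is $O(b)$ otherwise. Thus the right side of \eqref{printed} is $0.06\,a^2/b^2+O(1)$. On the event $w_1=0$ the left side is equivalent to $a^2/b^2$. So \eqref{printed} fails for any $\delta<0.1$ once $b$ is small.
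\end{ex}

\subsection{Model selection and active learning}

This subsection is a supplement, and Theorem \ref{main} does not depend on it. Consider models $S_m$ of distinct dimensions $d_m$, each satisfying the assumptions of Theorem \ref{main}. Define
$$L_n(x,p)=\frac1n\sum_{i=1}^n\frac{q_iw_i}{p(t_i)}(y_i-x(t_i))^2,\qquad
L(x)=\|x-x_0\|_{n,q}^2+\frac{\sigma^2}n\sum_{i=1}^nq_i.$$
Let $\beta_{m,k}$ be $\tb_k$ with $\delta$ replaced by $\delta_m=\delta/(3d_m(d_m+1))$. We allow any penalty which is a function of $u$ and satisfies, for some constants $C$ and $d$,
\begin{equation}\label{pen}
pen(m,p_k)\ge\Big(\frac1{p_{\min}}+\frac1\gamma\Big)Q\Big\{C\beta_{m,k}^2+\frac{\sigma^2\log^2(6/\delta)}{dnp_{\min}}\Big\}.
\end{equation}
The penalty in Section 2.5 of FL is of this kind. Let $\hat p(m)=p_{\hat k(m)}$ minimize $pen(m,\cdot)$, and let $\hat m$ minimize $L_n(\hat x_{m,\hat p(m)},\hat p(m))+pen(m,\hat p(m))$.

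\begin{thm}\label{select}
Put $s^2=\sigma^2+\sup_m\|x_0-x_m\|_\infty^2$. There is an absolute constant $c_0$ with the following property. If $C\ge c_0s^2/\gamma$ and $d\le\gamma/c_0$, then with probability greater than $1-\delta$, whenever $\beta_{m,\hat k(m)}\le1$ for all $m$,
$$L(\hat x_{\hat m,\hat p(\hat m)})\le\frac{1+\gamma}{1-\gamma}\min_m\Big[L(x_m)+\min_kpen(m,p_k)\Big].$$
\end{thm}

\begin{rem}
This is the final bound in Theorem 2.5.1 of FL, with $1-\gamma$ in place of $1-4\gamma$. It is not that theorem in full. FL allow any $C\ge\sup_m\|x_0-x_m\|_\infty$, whereas we calibrate $C$ and $d$, and we do not claim their intermediate bound.
\end{rem}

\section{Appendix}\label{apen}

We use three classical facts.
\begin{itemize}
\item \emph{Golden--Thompson:} $\tr e^{X+Y}\le\tr(e^Xe^Y)$ for symmetric matrices $X,Y$ \citep[Section IX.3]{Bhatia}.
\item \emph{Hoeffding's lemma:} $\E e^{tX}\le e^{t^2l^2/8}$ if $X$ is centered and takes values in an interval of length $l$ \citep[Lemma 2.2]{BLM}.
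\item \emph{Bernstein:} if the $X_i$ are independent and centered, and $\sum_i\E|X_i|^j\le j!\,vb^{j-2}/2$ for all $j\ge2$, then $P(\sum_iX_i>\sqrt{2vz}+bz)\le e^{-z}$ for $z>0$ \citep[Theorem 2.10]{BLM}.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{sampling}]
We follow \citet{Oliveira}, who refined the method of \citet{AW}. We may assume $V>0$. Set
$$\lambda=\sqrt{\pl\ell/(KV)},\qquad X_i=\lambda\eta_iH_i-K\lambda^2H_i^2/\pl.$$
Every eigenvalue $t$ of $\lambda H_i$ satisfies $\E e^{t\eta_i}\le e^{Kt^2/\pl}$. For $K=1/(8\pl)$ this is Hoeffding's lemma. For $K=1$ the extra assumption gives $|t\eta_i|\le1$, so that $\E e^{t\eta_i}\le1+t^2\E\eta_i^2\le1+t^2/\pl$.

Diagonalizing $H_i$, we get $\E e^{X_i}\preceq I$. By Golden--Thompson and independence,
$$\E\tr e^{X_1+\cdots+X_n}\le\E\tr e^{X_1+\cdots+X_{n-1}}\le\cdots\le J.$$
By Markov's inequality, $\sum_iX_i\preceq\ell I$ except with probability at most $Je^{-\ell}$. In that case $\lambda\sum_i\eta_iH_i\preceq2\ell I$, which is the claim.
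\end{proof}

\begin{proof}[Proof of Lemma \ref{noise}]
Take $\sigma=1$ and $S=\sum_i\varepsilon_iv_i$. Define the seminorms
$$M_2(b)=\Big(\sum_i\langle b,v_i\rangle^2\Big)^{1/2},\quad M_\infty(b)=\max_i|\langle b,v_i\rangle|,\quad M=2\sqrt z\,M_2+2zM_\infty.$$
Let $g$ be a standard Gaussian vector independent of $\varepsilon$. Bernstein's inequality, applied given $g$, yields
\begin{equation}\label{test}
P\big(\langle g,S\rangle>M(g)\big)\le e^{-2z}.
\end{equation}

Now condition on $\varepsilon$ instead, and suppose that
$$|S|>U:=4z\sqrt\rho+\sqrt{5\tau}+6\sqrt z\,(\rho\tau)^{1/4}.$$
Write $g=\zeta S/|S|+g'$ with $g'\perp S$. Then $\zeta$ is standard normal and independent of $g'$. We have $\E M_2(g')^2\le\tau$ and $\E M_\infty(g')^4\le3\sum_i|v_i|^4\le3\rho\tau$. By Markov's inequality, with probability at least $1-\frac45-\frac1{27}>\frac17$,
$$M_2(g')^2\le5\tau/4\quad\text{and}\quad M_\infty(g')\le3(\rho\tau)^{1/4}.$$
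Independently, $\zeta\ge\sqrt z$ with probability at least $(2\pi)^{-1/2}\int_0^\infty e^{-z-t^2}dt>e^{-z}/3$. When all this happens,
$$M(g)\le\zeta\big\{M(S/|S|)+M(g')/\sqrt z\big\}\le\zeta U<\zeta|S|=\langle g,S\rangle.$$
Comparing with \eqref{test} gives $P(|S|>U)\,e^{-z}/21\le e^{-2z}$.

Finally, $6\sqrt z(\rho\tau)^{1/4}\le\sqrt\tau/6+54z\sqrt\rho$, so $U\le(\sqrt5+\frac16)\sqrt\tau+58z\sqrt\rho$. Since $(\sqrt5+\frac16)^2/6+58^2/10^5<1$, the Cauchy--Schwarz inequality gives $U^2\le6\tau+10^5\rho z^2$.
\end{proof}

The Gaussian test vector appears in \citet[Theorem 1]{Bahmani}, and a related Gaussian linearization in \citet{HKZ2}. For sub-exponential marginals Bahmani bounds $|S|^2$ by a multiple of $z\tau+\rho z^2$, which would not suffice here. Keeping $M_2$ and $M_\infty$ apart removes the factor $z$ from the trace.

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: the normal equations.} Let $\phi$ be the vector of the $\phi_j$ and let $\psi=(G_m^tD_qG_m/n)^{-1/2}\phi$. Its coordinates form an orthonormal basis of $S_m$ for $\|\cdot\|_{n,q}$. Put $a_i=\sqrt{q_i/n}\,\psi(t_i)$ and $f_i=\sqrt{q_i/n}\,f(t_i)$. Since $G_m^tD_qG_m/n\succeq I/2$ and $f$ is orthogonal to $S_m$,
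$$\sum_ia_ia_i^t=I,\qquad\sum_if_ia_i=0,\qquad|a_i|^2\le\Lambda:=2c_m^2d_mQ/n.$$
By the definition of $\tb_k$,
\begin{equation}\label{beta}
2\sqrt{\Lambda\ell_k/\pl_k}\le0.8\,\tb_k.
\end{equation}
For the scheme $p_k$ set $\xi_i=w_i/p_k(t_i)$ and
$$A=\sum_i\xi_ia_ia_i^t,\qquad Z=\sum_i\xi_if_ia_i=\sum_i(\xi_i-1)f_ia_i.$$
If $A$ is invertible, the coordinate vector of $\hat x_{m,p_k}-x_m$ in the basis $\psi$ is
\begin{equation}\label{normal}
h=A^{-1}Z+S,\qquad S=\sum_i\varepsilon_iv_i,\qquad v_i=\sqrt{q_i/n}\,\xi_iA^{-1}a_i.
\end{equation}

\emph{Step 2: the sampling.} For each $k$ with $\tb_k\le1$ we apply Lemma \ref{sampling} twice, with $\ell=\ell_k$ and $\pl=\pl_k$.

First take $H_i=-a_ia_i^t$ and $V=\Lambda$, so that $\sum_i\eta_iH_i=I-A$. By \eqref{beta} we have $\Lambda\ell_k\le\pl_k$, so $K=1$ is allowed.

Next take the usual symmetric dilation \citep[see][]{Tropp}
$$H_i=f_i\begin{pmatrix}0&a_i\\a_i^t&0\end{pmatrix},\qquad V=\Lambda\|f\|_{n,q}^2,$$
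so that $\lambda_{\max}(\sum_i\eta_iH_i)=|Z|$. Here $\|H_i\|^2\le\Lambda Q\|f\|_\infty^2/n$, so $K=1$ is allowed if \eqref{flat} holds. Let $K_k=\min\{1,1/(8\pl_k)\}$ in that case, and $K_k=1/(8\pl_k)$ otherwise.

The exceptional events have total probability at most
$$\sum_k(2d_m+1)e^{-\ell_k}\le3\cdot2^{-7/4}\delta<0.9\,\delta.$$
Outside them, by \eqref{beta}, every $k$ with $\tb_k\le1$ satisfies
\begin{equation}\label{good}
A\succeq(1-0.8\tb_k)I\succeq I/5,\qquad|Z|\le0.8\sqrt{K_k}\,\tb_k\|f\|_{n,q}.
\end{equation}
For $0\le\beta\le1$ we have $0.8/(1-0.8\beta)\le2(1+\beta)\le2(1+\sqrt\beta)$. Hence
\begin{equation}\label{first}
|A^{-1}Z|^2\le4K_k\tB_1(p_k).
\end{equation}

\emph{Step 3: the noise.} Condition on a value of $u$ outside the exceptional events and such that $\tb_{\hat k}\le1$. This fixes $k=\hat k$ and the $v_i$, and leaves the law of the noise unchanged. By \eqref{trace}, $\sum_i|v_i|^2=T_{m,\hat p}/n$. Since $q_i\xi_i\le Q/\pl_k$,
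$$\sum_iv_iv_i^t\preceq\frac Q{n\pl_k}A^{-1}\preceq\frac{5Q}{n\pl_k}I.$$
Apply Lemma \ref{noise} with $z=\log(210/\delta)\le8\log(2/\delta)$. Except with probability at most $\delta/10$,
\begin{equation}\label{second}
|S|^2\le\sigma^2\Big\{\frac{6T_{m,\hat p}}n+3.2\cdot10^7\,\frac{Q\log^2(2/\delta)}{np_{\min}}\Big\}
\le\max\Big\{6,\frac{3.2\cdot10^7d}{p_{\min}}\Big\}\tB_2(\hat p).
\end{equation}
By \eqref{normal}, $|h|^2\le(1+\gamma)|A^{-1}Z|^2+(1+1/\gamma)|S|^2$. So \eqref{first} and \eqref{second} give
$$\|x_m-\hat x_{m,\hat p}\|_{n,q}^2\le\max\Big\{6,\;4K_{\hat k},\;\frac{3.2\cdot10^7d}{p_{\min}}\Big\}\tB(\hat p).$$
Now $\tB(\hat p)=\inf\tB$. Moreover $4K_{\hat k}\le1/(2p_{\min})$ always, and $4K_{\hat k}\le4$ under \eqref{flat}. This proves (a) and (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{select}]
Write $\lesssim$ for an inequality up to an absolute factor. Fix $m$. The bounds \eqref{good} and the use of Lemma \ref{noise} above only required $\hat k$ to be a function of $u$. We apply them with $\delta_m$ in place of $\delta$ and with $k=\hat k(m)$, assuming $\beta_{m,k}\le1$. Put
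$$z=\log\frac{210}{\delta_m},\qquad\omega=\frac Q{n\pl_k},\qquad D=Q\Big\{s^2\beta_{m,k}^2+\frac{\sigma^2\log^2(6/\delta)}{np_{\min}}\Big\}.$$
We have $Qc_m^2\ge\|\phi_j\|_{n,q}^2\ge1/2$, $z\le3\ell_k$ and $z^2\lesssim d_m+\log^2(6/\delta)$. Therefore
\begin{equation}\label{D}
\omega s^2(d_m\ell_k+z)+\omega\sigma^2z^2\lesssim D.
\end{equation}
Lemma \ref{noise}, with $\rho=5\omega$ and $\tau\le d_m\rho$, gives $|S|^2\lesssim D$. By \eqref{good}, $|Z|^2\lesssim D/p_{\min}$. As $I/5\preceq A\preceq I/p_{\min}$,
\begin{equation}\label{hh}
|h|^2+h^tAh\lesssim|Z|^2+|S|^2/p_{\min}\lesssim D/p_{\min}.
\end{equation}
With $W=L_n(x_m,p_k)$, Pythagoras' theorem gives
\begin{equation}\label{pyth}
L(\hat x_{m,p_k})=L(x_m)+|h|^2,\qquad L_n(\hat x_{m,p_k},p_k)=W-h^tAh.
\end{equation}

It remains to compare $W$ with $L(x_m)$. Set $\omega_i=q_i\xi_i/n\le\omega$ and
$$\mu=\sum_i\omega_i(f(t_i)^2+\sigma^2),\qquad\nu=\sigma^2\sum_i\omega_i\le\mu,\qquad Y=\sum_i\omega_i\varepsilon_i^2.$$
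Then $W=\mu+2\sum_i\omega_if(t_i)\varepsilon_i+(Y-\nu)$. For each fixed $k$, $\mu$ is a sum of independent terms in $[0,\omega s^2]$, with total mean $L(x_m)$. Apply Bernstein's inequality to $\mu$ at level $\ell_k$ for every $k$. Apply it also to the linear term at level $z$, given $u$. By \eqref{D},
$$|\mu-L(x_m)|\lesssim\sqrt{L(x_m)D}+D,\qquad\Big|\sum_i\omega_if(t_i)\varepsilon_i\Big|\lesssim\sqrt{\mu D}+D,$$
except with probability at most $2\sum_ke^{-\ell_k}+2e^{-z}$.

We bound $Y-\nu$ given $u$. From $e^{-t}\le1-t+t^2/2$ for $t\ge0$ and $\E\varepsilon_i^4\le12\sigma^4$, Chernoff's method gives
$$P\big(Y<\nu-\sqrt{24\sigma^2\omega\nu z}\big)\le e^{-z}.$$
For the upper tail we use the classical device of truncation. Let
$$t=\big(\sqrt\nu+2\sigma\sqrt\omega\,(z+48)\big)^2,\qquad\lambda=\frac1{2\sigma\sqrt{\omega t}},\qquad Y_i=\min\{\omega_i\varepsilon_i^2,t\}.$$
Then $\lambda Y_i\le|\varepsilon_i|/(2\sigma)$, and [MC] gives $\E\big(\varepsilon_i^4e^{|\varepsilon_i|/(2\sigma)}\big)\le384\sigma^4$. Hence $\log\E e^{\lambda Y_i}\le\lambda\omega_i\sigma^2+192\lambda^2\omega_i^2\sigma^4$. Since $Y\ge t$ implies $\sum_iY_i\ge t$,
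$$P(Y\ge t)\le e^{48-\lambda(t-\nu)}\le e^{-z}.$$
Outside these two events, $|Y-\nu|\lesssim\sqrt{\mu D}+D$. Altogether,
\begin{equation}\label{W}
|W-L(x_m)|\lesssim\sqrt{L(x_m)D}+D.
\end{equation}

The exceptional events for the model $m$ have probability at most $\delta_m+2\sum_ke^{-\ell_k}+4e^{-z}\le2\delta_m$, and $\sum_m2\delta_m<\delta$. By \eqref{pen} and the choice of $C$ and $d$, we have $(1/p_{\min}+1/\gamma)D\le\gamma\,pen(m,p_k)/c_0$. So if $c_0$ is large enough, \eqref{hh} and \eqref{W} yield
$$|W-L(x_m)|+|h|^2+h^tAh\le\gamma\big[L(x_m)+pen(m,p_k)\big].$$
With \eqref{pyth} this gives, for every $m$ and $k=\hat k(m)$,
$$(1-\gamma)L(\hat x_{m,p_k})\le L_n(\hat x_{m,p_k},p_k)+pen(m,p_k)\le(1+\gamma)\big[L(x_m)+pen(m,p_k)\big].$$
The theorem follows because $\hat m$ minimizes the middle expression.
\end{proof}

\end{document}
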